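# Complete Parameter Abstractions for Finite-State Stochastic Systems, and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller for a system with a fixed but unknown parameter must work for a continuum of models, and it may learn while it acts. We ask when finitely many models can stand in for the continuum. For finite-state systems and co-safe temporal specifications, we prove that a grid suffices under three assumptions: the uncertainty set is a polytope, the transition probabilities are affine in the parameter, and the transition graph is fixed. All data are rational. Every controller for the grid of mesh $1/N$ can then be refined to the whole polytope with a total loss of $O(1/N)$ over an unbounded horizon. The optimal robust satisfaction probability is approached in $T$ steps at rate $O(\sqrt{\log T/T})$ and is computable to any precision. None of the three assumptions can be dropped. Without any one of them, every finite set of models can have value close to one while the whole set has value close to zero. Separating values close to one from values close to zero is then undecidable, even for a bounded number of states and parameters.

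## I. INTRODUCTION

Formal controller synthesis replaces a system by a finite abstraction, solves the control problem there, and refines the solution. An abstraction method is *sound* if its guarantees hold for the system. It is *complete* if finer abstractions bring these guarantees arbitrarily close to the best achievable ones. Without completeness, a failed design does not tell us whether the specification or the method is at fault.

Identified models come with an uncertainty set for their parameters. Schön, van Huijgevoort, Haesaert and Soudjani [1] asked for one controller that meets a temporal specification, with a prescribed probability, for every parameter in a polytope. They relate all models to one nominal model and refine controllers without using the parameter. Their bound is sound, but it subtracts a loss at every step and takes no account of what a controller can learn.

Learning makes completeness delicate. Given enough time, a controller can separate parameters that are arbitrarily close. Its performance on a fine net of parameters may therefore say little about the points in between.

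> **Problem 1:** When can a continuum of stochastic models be replaced by finitely many, so that the best parameter-independent controller can be computed to any precision?

We study this question for finite state and input spaces, where the parameter is the only continuous object. There are two main results.

- **Completeness (Thm. 1).** Suppose the uncertainty set is a polytope, the dependence on the parameter is affine, and the transition graph is fixed. Then parameter grids are complete, with computable error bounds. The refinement presents the abstract controller with a fictitious grid parameter. It draws this parameter piece by piece, with almost the same law in whichever order the pieces are requested.
- **Limits (Thm. 2).** If any one assumption is removed, there are systems for which every finite set of models is almost maximally misleading. The optimal probability also ceases to be approximable.

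Sec. II fixes the setting. Secs. III and IV prove the two results. Sec. V examines the rates and transfers the negative results to a system with additive Gaussian noise.

**Related work:** The approach of [1] builds on approximate simulation relations and robust dynamic programming [2], [3]. Dynamic programming also applies when the uncertainties of different state-input pairs are independent [4]. A shared parameter destroys this independence.

Two lines of work are closest to ours. For *finitely many* models [5], the undiscounted value is approximable [6], [7]. For a polytope of models and *discounted* rewards, Suilen and Pérez [8] show that exact thresholds are undecidable while the value is approximable. We treat a continuum of models without discounting. Finitely supported parameter distributions are used in [9], and sampled parameters give guarantees for most parameters in [10]. Inapproximability is classical when a hidden state evolves over time [11]. Here the state is observed and only a constant is hidden.

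Our proofs borrow end components [12], dithered quantization [13], the Gaussian approximation of multinomial experiments [14], and the idea of locally testing a linear code [15]. Tilings have been used to prove undecidability of exact extension problems for measures [16]. The indexing of a quadrant by the integers $2^i3^k$ appears in [17].

## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Parametric Markov decision processes

We consider Markov decision processes (MDPs)
$$\mathbf M(\theta)=(\mathbb X,x_0,\mathbb U,\mathbf t(\cdot\mid x,u;\theta)),\qquad\theta\in\Theta,$$
with finite state space $\mathbb X$, finite input space $\mathbb U$, and compact $\Theta\subset\mathbb R^p$. The transition probabilities are continuous in $\theta$. In algorithmic statements they are rational polynomials, and $\Theta$ is a finite union of rational polytopes. The parameter stays fixed during an execution.

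A controller $\mathbf C$ maps histories to distributions on $\mathbb U$ and has no access to $\theta$. We also use controllers with internal random variables. By Kuhn's theorem, each of these is equivalent to an ordinary controller for all $\theta$ at once. Distances between probability laws are in total variation.

### B. Temporal logic specification

A syntactically co-safe LTL (scLTL) formula is recognized by a deterministic finite automaton. After taking the product with this automaton, the task is to reach an absorbing set $F\subset\mathbb X$. We work with the product throughout. For $S\subset\Theta$, the *robust value* is
$$V(S):=\sup_{\mathbf C}\inf_{\theta\in S}\mathbb P^{\mathbf C}_\theta(\Diamond F),$$
with $V(\emptyset):=1$. We write $V_T(S)$ when $F$ must be reached within $T$ steps.

### C. Problem statement

> **Problem 2:** Given $\mathbf M$, $\Theta$ and $\varepsilon>0$, compute a finite set $S\subset\Theta$ with $V(S)\le V(\Theta)+\varepsilon$, and a controller that achieves $V(\Theta)-\varepsilon$ for all $\theta\in\Theta$.

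We use the following assumptions, all of which are preserved by the product with an automaton.

- **(A1)** $\Theta$ is a convex rational polytope with nonempty interior.
- **(A2)** The transition probabilities are rational affine functions of $\theta$.
- **(A3)** Each transition probability is either zero on all of $\Theta$ or positive on all of $\Theta$.

The next lemma needs none of them. For finite $S$, its second equality appears in [7].

**Lemma 1:** *For nonempty compact $S\subset\Theta$,*
$$\lim_{T\to\infty}V_T(S)=V(S)=\inf_\pi\sup_{\mathbf C}\int\mathbb P^{\mathbf C}_\theta(\Diamond F)\,\pi(d\theta),$$
*where $\pi$ ranges over the probability measures on $S$.*

*Proof.* Let $B_T(\pi)$ be the best $\pi$-average probability of reaching $F$ within $T$ steps. On this horizon, every controller is a mixture of finitely many deterministic ones. Hence $B_T$ is weakly continuous, and the minimax theorem gives $V_T(S)=\min_\pi B_T(\pi)$.

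Put $v:=\lim_TV_T(S)\le V(S)$. The sets $\{\pi:B_T(\pi)\le v\}$ are nonempty, compact and decreasing, so they share a point. By monotone convergence, no controller averages more than $v$ under that measure. Thus the infimum in the statement is at most $v$. It is clearly at least $V(S)$. ∎

## III. CONTROL REFINEMENT FROM A PARAMETER GRID

In this section (A1)–(A3) hold. The letter $c$ denotes a positive constant that is computable from $\mathbf M$ and $\Theta$ and may change from line to line.

### A. End components

An *end component* is a nonempty set of state-input pairs that is closed under transitions and strongly connected [12]. By a *component* we mean a maximal end component outside $F$. Components have disjoint state sets and, by (A3), do not depend on $\theta$. A pair $(x,u)$ with $x\notin F$ is *inner* if it belongs to a component, and *outer* otherwise. Let $p_0>0$ be the smallest nonzero transition probability on $\Theta$.

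**Lemma 2:** *Consider any MDP with the graph of $\mathbf M$ whose nonzero probabilities are at least $p_0$.*

*(a) Under every controller, the expected number of outer steps is at most $c$.*

*(b) Within a component, uniformly random inner inputs lead to any prescribed state in a time whose second moment is at most $c$.*

*Proof.* Call each component, and each remaining state outside $F$, a node. Every nonempty set of nodes contains a node all of whose outer pairs can leave that set. Otherwise, choose for each node an outer pair that stays in the set. A bottom strongly connected part of the resulting graph of nodes yields an end component containing an outer pair, which is impossible.

The nodes can therefore be ordered so that every outer pair has a successor in $F$ or in an earlier node. After any history, the probability of at most $|\mathbb X|$ further outer steps is then at least $p_0^{|\mathbb X|}$. This gives a geometric tail and proves (a).

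In (b), the prescribed state is reached within any $|\mathbb X|$ consecutive steps with conditional probability at least $(p_0/|\mathbb U|)^{|\mathbb X|}$. ∎

### B. Reporters and control refinement

Collect the inner transition probabilities of a component $E$ in the vector $\phi_E(\theta)=A_E\theta+b_E$. A controller can learn this vector to any accuracy without leaving $E$.

A *list* is a sequence $(E_1,\dots,E_m)$ of distinct components. There are finitely many lists. For a given list, put $W_j:=\bigcap_{i\le j}\ker A_{E_i}$. Let $\Pi_j$ be the orthogonal projection onto $W_j^\perp$, with $\Pi_0:=0$. Then $\phi_{E_j}(\Pi_j\theta)=\phi_{E_j}(\theta)$.

**Definition 1 (Reporter):** A *reporter* with sample size $n$ is a randomized procedure that does not depend on $\theta$. It receives the components of a list one at a time. With $E_j$ it receives $n$ independent samples of $\mathbf t(\cdot\mid x,u;\theta)$ for each inner pair of $E_j$. It returns $r_j\in\mathbb R^p$ before seeing $E_{j+1}$.

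The reporter *imitates* a family of laws $Q_\theta$ with error $\kappa$ if the following holds for every $\theta\in\Theta$ and every list. The law of $(r_1,\dots,r_m)$ is within $\kappa$ of the law of $(\Pi_1\vartheta,\dots,\Pi_m\vartheta)$, where $\vartheta\sim Q_\theta$.

The essential requirement is that $Q_\theta$ is the same for all lists. The abstract controller is guaranteed to perform well only against a parameter that does not react to its choices.

**Proposition 1:** *Let $Q_\theta$ be supported on points of $S\subset\Theta$ within distance $\eta$ of $\theta$. Suppose a reporter with sample size $n$ imitates $Q_\theta$ with error $\kappa$. Then every controller $\widehat{\mathbf C}$ has a refinement $\mathbf C$ such that, for all $\theta\in\Theta$,*
$$\mathbb P^{\mathbf C}_\theta(\Diamond^{\le cn}F)\ \ge\ \inf_{\vartheta\in S}\mathbb P^{\widehat{\mathbf C}}_\vartheta(\Diamond F)-c\,(\eta+\kappa+1/n).$$

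*Proof.* The controller $\mathbf C$ runs $\widehat{\mathbf C}$ on a fictitious history that starts at $x_0$.

1. On first entering a component $E_j$, it collects the samples inside $E_j$ and obtains the report $r_j$.
2. It simulates the inner steps of $\widehat{\mathbf C}$ in $E_j$ internally, using the probabilities $\phi_{E_j}(r_j)$.
3. When $\widehat{\mathbf C}$ selects an outer pair $(x,u)$, it steers the system to $x$ as in Lemma 2(b), if needed. It then applies $u$ and appends the true successor to the fictitious history.

It gives up if a report does not define probabilities or if a simulation never ends. The real and fictitious states agree after every outer step. So if the fictitious history reaches $F$, the real one does too.

Let $\omega$ be a history ending at its first visit to $F$. Its probability under $\widehat{\mathbf C}\times\mathbf M(\vartheta)$ factors as $a(\omega)I(\omega,\vartheta)O(\omega,\vartheta)$. The three factors collect the probabilities of inputs, inner transitions and outer transitions.

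Draw the samples and the reporter's random seed in advance. They are independent of the simulation and of the real outer transitions. The fictitious history therefore equals $\omega$ with probability
$$a(\omega)\,O(\omega,\theta)\,\mathbb E[I(\omega,r)].$$
Here $r$ denotes the reports for the fixed list of components visited by $\omega$, and $I(\omega,r)$ uses the reported probabilities. We set $I(\omega,r)=0$ if a report is invalid.

For each list and each $r$, the sum of $a(\omega)O(\omega,\theta)I(\omega,r)$ over the histories with that list lies in $[0,1]$. Replacing the reports by the projections of $\vartheta\sim Q_\theta$ thus costs at most $\kappa$ per list. Hence
$$\mathbb P_\theta^{\mathbf C}(\Diamond F)\ge\int\sum_\omega a(\omega)I(\omega,\vartheta)O(\omega,\theta)\,Q_\theta(d\vartheta)-c\kappa .$$

The integrand is the success probability of $\widehat{\mathbf C}$ in the MDP that uses $\vartheta$ on inner pairs and $\theta$ on outer pairs. Couple this MDP with $\mathbf M(\vartheta)$. The executions separate only at outer steps, each time with probability at most $c\eta$. By Lemma 2(a), the integrand is at least $\mathbb P_\vartheta^{\widehat{\mathbf C}}(\Diamond F)-c\eta$.

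Finally we bound the time. By Markov's inequality, there are at most $n$ outer steps except with probability $c/n$. In that case the real execution consists of at most $(|\mathbb X||\mathbb U|+1)n$ steering tasks, each followed by one step. Their durations have bounded conditional second moments. By Chebyshev's inequality for martingales, their total exceeds $cn$ with probability at most $c/n$. ∎

### C. Constructing the reporter

The first step hides the sampling errors inside an isotropic Gaussian perturbation.

**Lemma 3:** *There is a computable $B$ such that, for every $n\ge1$, a reporter with sample size $2|\mathbb X|n$ imitates $\mathcal N(\theta,2B^2I/n)$ with error $c/\sqrt n$.*

*Proof.* The maps $\Delta_j:=\Pi_j-\Pi_{j-1}$ project onto mutually orthogonal subspaces. The vector $\Delta_j\theta$ is an affine function of $\phi_{E_1}(\theta),\dots,\phi_{E_j}(\theta)$. Reserve a separate batch of $2n$ samples per pair for each $j$, and substitute sample indicators for the probabilities. This gives independent, identically distributed vectors $X_1,\dots,X_{2n}$ in the range of $\Delta_j$, with mean $\Delta_j\theta$. Their norms are bounded by a constant $B\ge1$ valid for all lists.

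Work in the range of $\Delta_j$. Let $\Sigma$ be the covariance of $X_1$ and let $\widehat\Sigma$ be the empirical covariance of the last $n$ vectors. Both are at most $B^2I$. With $r_0:=0$, set
$$r_j:=r_{j-1}+\frac1n\sum_{i\le n}X_i+G,\qquad G\sim\mathcal N\big(0,(2B^2I-\widehat\Sigma)/n\big).$$
By Pinsker's inequality, replacing $\widehat\Sigma$ with $\Sigma$ changes the law of the increment by at most $c\,\mathbb E\|\widehat\Sigma-\Sigma\|\le c/\sqrt n$.

The covariance of $G$ is at least $B^2I/n$. For every Borel set $A$, the function $z\mapsto\mathbb P(z+G\in A)$ therefore has third derivatives bounded by $cn^{3/2}$. Following Lindeberg, replace the terms $X_i/n$ one at a time by Gaussians with the same mean and covariance. By Taylor's formula, the total cost is at most $cn\cdot n^{-3}\cdot n^{3/2}=c/\sqrt n$.

The resulting increment has law $\mathcal N(\Delta_j\theta,2B^2\Delta_j/n)$. The increments are independent, as are the projections $\Delta_j\vartheta$ of an isotropic Gaussian. Summing the errors over $j$ proves the claim. ∎

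The second step rounds to a grid. Plain rounding fails, since $\Pi_j\lfloor z\rfloor$ is not determined by $\Pi_jz$. A dither adapted to all the subspaces $W_j$ repairs this in law.

**Lemma 4:** *There is a random vector $\zeta$ with $\|\zeta\|\le c$ and the following property. Suppose a reporter imitates the law of $\vartheta$. Then for every integer $N\ge1$, another reporter with the same sample size and error imitates the law of $\lfloor N\vartheta+\zeta\rfloor/N$. Here $\zeta$ is independent of $\vartheta$ and the floor is taken coordinatewise.*

*Proof.* Only finitely many subspaces $W$ occur as some $W_j$, and they are rational by (A2). For each of them, let $\zeta_W$ be uniform on a fundamental parallelepiped of the lattice $W\cap\mathbb Z^p$ in $W$. Take these vectors independent and put $\zeta:=\sum_W\zeta_W$.

Let $w\in W$. Translation invariance on $W/(W\cap\mathbb Z^p)$ gives $w+\zeta_W=\zeta_W'+k$, where $\zeta'_W$ has the law of $\zeta_W$ and $k\in W\cap\mathbb Z^p$. Consequently,
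$$\lfloor z+w+\zeta\rfloor=\lfloor z+\zeta'\rfloor+k,$$
where $\zeta'$ has the law of $\zeta$. Since $\Pi_j$ vanishes on $W_j$, the law of $\Pi_j\lfloor z+\zeta\rfloor$ depends on $z$ only through $\Pi_jz$.

Given $\Pi_j\vartheta$, the new reporter thus knows the law of $\Pi_j\lfloor N\vartheta+\zeta\rfloor/N$. It samples from this law, conditioned on the image under $\Pi_{j-1}$ being its previous report. By induction, exact projections produce reports with the required joint law. Now feed it the old reporter's output instead, answering arbitrarily when the conditioning is undefined. Applying a Markov kernel does not increase the error. ∎

### D. Completeness

Define the grid $\Theta_N:=\Theta\cap N^{-1}\mathbb Z^p$.

**Theorem 1:** *Let $\mathbf M$ be a finite parametric MDP satisfying (A1)–(A3). There is a constant $c$, computable from $\mathbf M$ and $\Theta$, such that the following hold.*

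*(a) For every $N\ge1$ with $\Theta_N\neq\emptyset$, every controller $\widehat{\mathbf C}$ has a parameter-independent refinement $\mathbf C$ with*
$$\inf_{\theta\in\Theta}\mathbb P_\theta^{\mathbf C}(\Diamond F)\ge\min_{\vartheta\in\Theta_N}\mathbb P_\vartheta^{\widehat{\mathbf C}}(\Diamond F)-\frac cN .$$
*For all $N\ge1$, we have $0\le V(\Theta_N)-V(\Theta)\le c/N$.*

*(b) For all $T\ge2$, we have $0\le V(\Theta)-V_T(\Theta)\le c\sqrt{\log T/T}$.*

*(c) The value $V(\Theta)$ is computable to any precision, and Problem 2 is solvable by an algorithm.*

*Proof.* We may assume $N$ and $T$ are large, by increasing $c$. Choose a ball in $\Theta$ with center $\theta_0$ and radius $\varrho$. Convexity gives, for $\theta\in\Theta$ and $\eta\in[0,1]$,
$$(1-\eta)\theta+\eta\theta_0+e\in\Theta\quad\text{whenever }\|e\|\le\eta\varrho. \tag{1}$$
Let $g\sim\mathcal N(0,2B^2I/n)$. Applying $r_j\mapsto(1-\eta)r_j+\eta\Pi_j\theta_0$ to the reports of Lemma 3 imitates the law of
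$$\vartheta:=(1-\eta)(\theta+g)+\eta\theta_0$$
with error $c/\sqrt n$.

For (a), take $n=N^4$ and round $\vartheta$ by Lemma 4. Rounding moves it by at most $c_1/N$, for a computable $c_1$. Take $\eta=(1+c_1)/(\varrho N)$. On the event $\|g\|\le1/N$, the rounded point lies in $\Theta_N$ by (1) and is within $c/N$ of $\theta$. This event fails with probability at most $c/N^2$. Let $Q_\theta$ be the law of the rounded point conditioned on the event. It is imitated with error $c/N^2$, and Prop. 1 with $S=\Theta_N$ proves (a).

For (b), omit the rounding. Take $\eta=c\sqrt{\log n/n}$, with $c$ so large that $\|g\|\le\eta\varrho$ except with probability $1/n$. Condition on this event and apply Prop. 1 with $S=\Theta$. Choosing $n$ proportional to $T$ proves (b).

For (c), choose $N$ and $T$ so that the errors in (a) and (b) are below $\varepsilon/2$. The probability of success within $T$ steps is a rational polynomial in $\theta$ and finitely many input probabilities. Tarski's decision procedure therefore approximates $V_T(\Theta)$ and verifies candidate controllers. Enumerating rational controllers finds one within $\varepsilon/2$ of $V_T(\Theta)$. ∎

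**Remark 1:** Parts (a) and (c) extend to all $\omega$-regular specifications. Take the product with a deterministic Rabin automaton and let $F$ be the set of states in accepting end components [12]. Almost every accepted execution visits $F$. By (A3), this set does not depend on $\theta$, and one controller wins from it almost surely for all $\theta$.

## IV. SYSTEMS WITHOUT A COMPLETE PARAMETER ABSTRACTION

The proof above perturbs the parameter slightly. We now build systems in which the unfavorable parameters encode infinite sequences exactly. Any error in the encoding, however small, gives the controller an advantage of fixed size.

### A. A Cantor set and its codes

Fix $\lambda:=1/32$. For integers $|k_m|\le9$,
$$\Big|\sum_{m=1}^nk_m\lambda^m\Big|\le18\lambda^{n+1}\quad\Longrightarrow\quad k_m=0\text{ for all }m. \tag{2}$$
Indeed, a first nonzero coefficient at position $m$ makes the modulus at least $\frac{22}{31}\lambda^m$. The same argument covers $n=\infty$, with right-hand side zero.

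Let $A$ be a finite set. The *code* of a sequence $(v_m)_{m\ge1}$ of signed standard basis vectors of $\mathbb R^A$ is
$$y=(y_1,y_2,y_3),\qquad y_j:=\sum_{m\ge1}v_m\lambda^{jm}.$$
Let $K\subset\mathbb R^3$ be the compact set of codes for $|A|=1$, and let $\nu$ be the law of the code of independent fair signs. For any $y\in(\mathbb R^A)^3$ and $\sigma\in\{\pm1\}^A$, put $y_\sigma:=(\langle\sigma,y_j\rangle)_{j=1}^3$.

The *depth* $\tau(a)$ of $a\in\mathbb R^3$ is the supremum of the $n\ge0$ for which there are signs $d_1,\dots,d_n$ with
$$\Big|a_j-\sum_{m\le n}d_m\lambda^{jm}\Big|\le2\lambda^{j(n+1)},\qquad j=1,2,3.$$
Set $\tau(a):=-1$ if there is no such $n$. These conditions are nested, and $\tau(a)=\infty$ exactly when $a\in K$. Prepending a sign $d$ gives $\mathsf S_da:=(\lambda^j(d+a_j))_{j=1}^3$. The definition yields
$$\tau(\mathsf S_da)\ge\tau(a)+1\qquad\text{for }a\in[-1,1]^3. \tag{3}$$
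A pair $(a,a')$ is *tied* if both depths are finite and differ by at most one.

**Lemma 5:** *Let $y\in(\mathbb R^A)^3$.*

*(a) If $y_\sigma\in K$ for all $\sigma$, then $y$ is a code.*

*(b) If $|A|=8$ and some $y_\sigma\notin K$, then $(y_\sigma,y_{\sigma'})$ is tied for some orthogonal pair $\sigma,\sigma'$.*

*Proof.* (a) The map $\sigma\mapsto y_\sigma$ is odd and its mixed second differences vanish. By (2), the same holds for the $m$-th digit of $y_\sigma$. This digit therefore equals $\langle\sigma,v_m\rangle$ for some $v_m$. It only takes the values $\pm1$, so $\|v_m\|_1=\|v_m\|_2=1$. Hence each $v_m$ is a signed basis vector, and $y$ is their code.

(b) Let $n-2$ be the smallest depth among the $y_\sigma$, so that $1\le n<\infty$. Suppose that $\mathcal G:=\{\sigma:\tau(y_\sigma)\ge n\}$ contains more than three quarters of all sign vectors. For each coordinate, $\mathcal G$ then contains two vectors that differ only there. Taking half-differences gives
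$$y_j=\sum_{m\le n}v_m\lambda^{jm}+\rho_j,\qquad\|\rho_j\|_\infty\le2\lambda^{j(n+1)},$$
where $v_m\in\{-1,0,1\}^8$ does not depend on $j$.

For $\sigma\in\mathcal G$, compare this expansion of $\langle\sigma,y_1\rangle$ with the digits of $y_\sigma$. By (2), $\langle\sigma,v_m\rangle=\pm1$ for all $m\le n$. A sum of $k\le8$ fair signs, with $k\ne1$, lies in $\{\pm1\}$ with probability at most $3/4$. So each $v_m$ is a signed basis vector.

Now, for every $\sigma$, the digits $\langle\sigma,v_m\rangle$ with $m<n$ leave an error of at most $\lambda^{jn}+16\lambda^{j(n+1)}\le2\lambda^{jn}$. All depths are thus at least $n-1$, a contradiction.

Hence at least a quarter of the sign vectors give depth $n-2$ or $n-1$. Multiply the eight rows of a Hadamard matrix coordinatewise by one uniformly random sign vector. The rows remain orthogonal, and on average at least two of them give such a depth. ∎

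### B. Test systems

**Definition 2 (Dilation problem):** A *dilation problem* consists of a finite set of tiles $\mathcal T$, nonempty relations $R_2,R_3\subset\mathcal T^2$, and a finite set $\Gamma$ of *anchors* $(u,m)$ with $u\in\mathcal T$ and $m\ge1$. A *solution* is a sequence $(s_n)_{n\ge1}$ of tiles with $(s_n,s_{jn})\in R_j$ for $j=2,3$ and all $n$. In addition, for each anchor $(u,m)$, the tile $u$ must occur at position $m$ and nowhere else.

**Definition 3 (Test system):** A *test system* consists of a set $Z=\{\pm1\}^{D_0}\times[-1,1]^{D-D_0}$ and finitely many pairs $(f_i,g_i)$ of rational linear maps. A random point $z\in Z$ is *balanced* if $f_i(z)$ and $g_i(z)$ have the same law for every $i$. A *scoring rule* consists of a probability vector $(\mu_i)$ and Borel functions $h_i$ with values in $[0,1]$. Its *margin* at $z$ is
$$\sum_i\mu_i\big[h_i(f_i(z))-h_i(g_i(z))\big].$$

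**Proposition 2:** *From a dilation problem one can compute a test system and a rational $\gamma>0$ with the following properties.*

*(a) If the problem has a solution, there is a balanced random point.*

*(b) There is a scoring rule such that every $z\in Z$ with margin below $\gamma$ yields a solution. If $z$ is rational, this solution is eventually periodic.*

*The dimensions, the number of tests and $\gamma$ depend only on $\mathcal T$, $R_2$, $R_3$ and $|\Gamma|$.*

*Proof. Construction.* Let $R_1$ be equality on $\mathcal T$, and put $A_0:=\{1,\dots,8\}$. For $j=1,2,3$, let $A_j$ consist of the tuples $\alpha=(\alpha_0,\dots,\alpha_j)$ of signed basis vectors of $\mathbb R^{\mathcal T}$ with $\alpha_0=e_u$ and $\alpha_j=\pm e_{u'}$ for some $(u,u')\in R_j$. Let $L_r$ be the linear map that sends $e_\alpha$ to $\alpha_r$.

A point $z$ consists of a sign $d$, one sign $d_{u,m}$ per anchor, vectors $a,a'\in[-1,1]^3$, and vectors $y^j\in([-1,1]^{A_j})^3$ for $j=0,\dots,3$. For $j=1,2,3$, define
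$$P_j:=L_0y^j_1,\qquad P'_j:=\sum_{r=1}^j\lambda^{r-j}L_ry^j_j .$$
If $y^j$ is the code of $(v_n^j)$, then
$$P_j=\sum_n(L_0v^j_n)\lambda^n,\qquad P'_j=\sum_n\sum_{r=1}^j(L_rv_n^j)\lambda^{j(n-1)+r}. \tag{4}$$
Let $\Lambda(z)$ collect the differences $P_1-P_j$ and $P_1'-P_j'$ for $j=2,3$, together with $\langle e_u,P_1\rangle-d_{u,m}\lambda^m$ for each anchor. The tests and scores are as follows.

| Type | $f_i(z)$ | $g_i(z)$ | $h_i$ | Weight of each test |
|---|---|---|---|---|
| 1 | $\Lambda(z)$ | $0$ | indicator of being nonzero | $1$ |
| 2 | $y^j_\sigma$ | $y^0_{\mathbf 1}$ | indicator of lying outside $K$ | $1$ |
| 3 | $(y^0_\sigma,y^0_{\sigma'})$ | $(a,a')$ | indicator of being tied | $N_2$ |
| 4 | $(\mathsf S_da,a')$ | $(a,a')$ | $h^*$ | $3N_2N_3$ |

There is a test of type 2 for every $j\in\{1,2,3\}$ and $\sigma\in\{\pm1\}^{A_j}$, and one of type 3 for every orthogonal pair in $\{\pm1\}^8$. Their numbers are $N_2$ and $N_3$. The vector $\mathbf 1$ has all entries equal to one.

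Set $h^*(a,a'):=0$ if $\tau(a')=\infty$. Otherwise let it be $(\tau(a)-\tau(a')+1)/3$, truncated to $[0,1]$. Let $\gamma$ be the reciprocal of the total weight, and let $\mu_i$ be the normalized weights.

*Proof of (a).* Let $y^0$ be the code of independent, uniformly distributed signed basis vectors. For orthogonal $\sigma,\sigma'$, the pair $(y^0_\sigma,y^0_{\sigma'})$ has law $\nu\otimes\nu$. Draw $(a,a')\sim\nu\otimes\nu$ and an independent fair sign $d$. Types 3 and 4 are then balanced.

Let $(s_n)$ be a solution, and draw independent fair signs $\varsigma_n,\varsigma_n'$. Put $v_n^j:=\varsigma_ne_\alpha$, where $\alpha_0=e_{s_n}$ and
$$\alpha_r=\varsigma_n\varsigma'_{j(n-1)+r}\,e_{s_{j(n-1)+r}},\qquad r=1,\dots,j.$$
Let $y^j$ be the code of $(v_n^j)$ and put $d_{u,m}:=\varsigma_m$. Then $\Lambda(z)=0$ by (4).

For fixed $j$, different positions $n$ use disjoint sets of signs. Flipping all signs used at position $n$ negates $v_n^j$. Hence the digits $\langle\sigma,v_n^j\rangle$ are independent fair signs, and $y_\sigma^j\sim\nu$. Type 2 is balanced as well.

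*Proof of (b).* Let $\chi$ be the indicator of $y^0_{\mathbf 1}\notin K$, and let $\chi'$ be the indicator that $(a,a')$ is tied. Before normalization, the four types contribute at least
$$\mathbb 1[\Lambda(z)\ne0],\qquad\mathbb 1[\exists j\ge1,\sigma:\,y^j_\sigma\notin K]-N_2\chi,\qquad N_2(\chi-N_3\chi'),\qquad N_2N_3\chi' .$$
The third bound follows from Lemma 5(b). The fourth follows from (3): prepending a sign never decreases $h^*$, and it increases $h^*$ by at least $1/3$ at a tied pair. The terms in $\chi$ and $\chi'$ cancel in the sum.

A margin below $\gamma$ therefore forces $\Lambda(z)=0$ and, by Lemma 5(a), forces $y^1,y^2,y^3$ to be codes. By (2) and (4), the $P_j$ have common digits $\pm e_{s_n}$ and the $P'_j$ have common digits $\pm e_{s'_n}$. The definition of $A_j$ gives $(s_n,s'_{jn})\in R_j$, and the case $j=1$ gives $s=s'$. The anchors hold by (2). Thus $s$ is a solution.

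If $z$ is rational, so is $P_1$. The rescaled tails of its expansion are bounded and have a common denominator, so two of them coincide. By (2), the sequence $s$ is eventually periodic. ∎

### C. From tests to control

We turn a test system into a game in which the controller must guess hidden bits. Add the *identity test*, for which $f_i$ and $g_i$ are both the identity. Write $f_i^1:=f_i$ and $f_i^0:=g_i$. Given $\varepsilon$ and $\gamma$, choose positive integers $L,H,J$ with
$$(2/3)^L\le\varepsilon,\qquad L\big(e^{-H\gamma^2/8}+2^{-J}\big)\le\varepsilon. \tag{5}$$

**Parameters:** The parameter lies in a unit cube. It consists of numbers $\beta_l\in[0,1]$ and vectors $\xi^{l,q,b}\in[0,1]^D$, for $1\le l\le L$, $1\le q\le H$ and $b\in\{0,1\}$. Put $\beta_l^1:=\beta_l$ and $\beta_l^0:=1-\beta_l$. Call $\theta$ *valid* if all the products
$$\beta_l^0\beta_l^1,\qquad\beta_l^{1-b}\xi_m^{l,q,b}\ \ (m\le D),\qquad\xi^{l,q,b}_m(1-\xi_m^{l,q,b})\ \ (m\le D_0) \tag{6}$$
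vanish. The valid parameters form a union of faces of the cube. Define the affine functions
$$o_i^{l,q}(\theta):=\sum_{b=0}^1f_i^b\big(2\xi^{l,q,b}-\beta_l^b\mathbf 1\big).$$
For valid $\theta$, each $\beta_l$ is a bit and $o_i^{l,q}=f_i^{\beta_l}(z^{l,q})$, where $z^{l,q}:=2\xi^{l,q,\beta_l}-\mathbf 1\in Z$.

**Dynamics:** A *station* for a vector $o(\theta)$ offers one coin per coordinate. Coin $m$ shows heads with probability $\frac12+o_m(\theta)/(4\bar o)$, where $\bar o>0$ is a rational bound for $\|o\|_\infty$ on the cube. The controller tosses coins as often as it wishes, sees each result in the state, and may then leave for good.

The system has $L$ rounds, each with $H$ trials. In trial $q$ of round $l$, the controller selects one test $i$ and visits the station for $o_i^{l,q}$. After the trials it guesses a bit $b$. The system then makes $J$ tosses with heads probability $\eta+(1-2\eta)\beta_l^b$, where $\eta:=1/(3J)$.

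The round is passed if some toss shows heads. Otherwise the system moves to an absorbing failure state. Passing all rounds leads to $F$. Inputs with no role at a state act as a default input there.

**Three variants:** This system satisfies (A2) and (A3) on the cube. Each of the following variants gives up one assumption and keeps the other two.

- **Without (A1):** $\Theta$ is the set of valid parameters.
- **Without (A2):** $\Theta$ is the cube. The system starts with an extra station for $(G,G\beta_1,\dots,G\beta_L)$, where $G$ is the sum of the products (6). All degrees are at most three.
- **Without (A3):** $\Theta$ is the cube. In the failure state, the system picks a product in (6) uniformly at random and tosses two coins whose heads probabilities are its factors. Two heads lead to $F$. Any other result leads back to the failure state.

**Proposition 3:** *The following hold in each variant.*

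*(a) If there is a balanced random point, then $V(\Theta)\le\varepsilon$.*

*(b) Let $S\subset\Theta$ be compact. If one scoring rule has margin at least $\gamma$ at every $z^{l,q}$ of every valid $\theta\in S$, then $V(S)\ge1-\varepsilon$.*

*Proof.* (a) Draw a valid parameter with independent fair bits $\beta_l$ and independent balanced points $z^{l,q}$. The extra station then shows fair coins, and the failure state never leads to $F$.

Reveal the exact vector of each visited station, which can only help the controller. The point $z^{l,q}$ is independent of $\beta_l$ and of everything seen before its trial. By balance, the revealed vector has the same law for both values of $\beta_l$, whichever test is selected. By induction over the trials, the controller's information at the time of its guess is independent of $\beta_l$.

A wrong guess passes with probability at most $J\eta=1/3$. So each round is passed with conditional probability at most $2/3$, and (5) proves (a).

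(b) First suppose the controller can read station vectors exactly. In each trial it casts a random vote. With probability $\mu_i/2$ it selects test $i$, reads $o$, and votes $1$ with probability $h_i(o)$. With probability $1/2$ it selects the identity test and votes $1$ with probability $1-\sum_i\mu_ih_i(g_i(o))$.

Fix a valid $\theta\in S$. The votes are independent. A vote equals $1$ with probability exactly $1/2$ if $\beta_l=0$, and at least $(1+\gamma)/2$ if $\beta_l=1$. The controller guesses $1$ if the fraction of such votes exceeds $1/2+\gamma/4$. By Hoeffding's inequality, it errs with probability at most $e^{-H\gamma^2/8}$. A guess with $\beta_l^b\ge1/2$ fails with probability at most $2^{-J}$. By (5), the controller succeeds with probability at least $1-\varepsilon$.

Invalid parameters occur only in the last two variants. Without (A2), the controller sees $G>0$, recovers every $\beta_l$, and guesses $b$ with $\beta_l^b\ge1/2$. Without (A3), the failure state leads to $F$ almost surely. So the bound $1-\varepsilon$ holds on all of $S$.

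It remains to remove exact reading. Fix a probability measure $\pi$ on $S$. The controller makes finitely many binary decisions whose probabilities are Borel functions of station vectors. Each such function can be approximated by a continuous $[0,1]$-valued function, in $L^1$ of the law of that vector under $\pi$. Evaluate the continuous function at an empirical estimate from sufficiently many tosses. The resulting decisions can be coupled to agree with the exact ones with $\pi$-average probability arbitrarily close to one. Lemma 1 now gives $V(S)\ge1-\varepsilon$. ∎

### D. Failure of finite abstractions and undecidability

**Theorem 2:** *Fix a rational $\varepsilon\in(0,1/2)$ and one of the following classes of finite parametric MDPs:*

1. *(A2) and (A3) hold, and $\Theta$ is a union of faces of the unit cube;*
2. *$\Theta$ is the unit cube, (A3) holds, and the transition probabilities have degree at most three;*
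3. *$\Theta$ is the unit cube and (A2) holds.*

*(a) The class contains a system with $V(\Theta)\le\varepsilon$ and $V(S)\ge1-\varepsilon$ for every finite $S\subset\Theta$.*

*(b) No algorithm separates $V(\Theta)\ge1-\varepsilon$ from $V(\Theta)\le\varepsilon$ on the class. This remains true when the numbers of states, inputs and parameters are bounded by a suitable constant depending only on $\varepsilon$.*

*Proof.* (a) Take two tiles, no anchors, and the single constraint $s_{2n}\ne s_n$. The parity of the exponent of $2$ in $n$ is a solution. Props. 2(a) and 3(a) give $V(\Theta)\le\varepsilon$.

No solution is eventually periodic, since $s_{2n}=s_n$ would hold for large multiples $n$ of the period. By Prop. 2(b), there is a scoring rule with margin at least $\gamma$ at every rational point of $Z$.

Let $S$ be finite, and let $Z_0$ be the set of points $z^{l,q}$ of its valid members. Let $\mathcal V\subset\mathbb R$ be the rational span of $1$ and the coordinates of these points. Extend $1$ to a basis of $\mathcal V$ and replace the other basis elements by nearby rationals. This defines a $\mathbb Q$-linear map $\rho:\mathcal V\to\mathbb Q$ that fixes $\mathbb Q$. Apply it coordinatewise. For close enough rationals, $\rho(Z_0)\subset Z$.

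The map $\rho$ commutes with all $f_i$ and $g_i$, because they are rational and linear. Replace $h_i$ by $h_i\circ\rho$ on the countable set of vectors with entries in $\mathcal V$, and by zero elsewhere. The new scoring rule has margin at least $\gamma$ on $Z_0$. Prop. 3(b) gives $V(S)\ge1-\varepsilon$.

(b) We use the standard encoding of computations by tilings [18]. Fix a deterministic Turing machine on a one-way infinite tape whose halting problem on unary inputs is undecidable. Its head starts at cell $0$, and the input occupies cells $1,\dots,m$ with $m\ge2$.

A tile records the contents of a cell and its two neighbors, including the head and its state. A wall symbol stands to the left of cell $0$, and halting states are excluded. The triples that occur in initial configurations also have flagged copies.

The relation $R_2$ requires consistent overlaps and equal flags. The relation $R_3$ requires the second tile to be unflagged, to keep the wall status of the first, and to hold the updated middle cell. Add a blank tile that is related only to itself. Anchor the flagged wall tile at position $1$, and the flagged tile of the last input cell at position $2^m$.

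In any solution, position $2^i3^k$ describes cell $i$ at time $k$. Conversely, an infinite computation gives a solution, with blanks at all other positions. So the dilation problem is solvable exactly when the machine does not halt on input $m$.

By Props. 2 and 3, $V(\Theta)\le\varepsilon$ if the machine does not halt, and $V(\Theta)\ge1-\varepsilon$ if it does. Only one anchor position depends on $m$. Hence the numbers of states, inputs and parameters do not depend on $m$. ∎

**Remark 2:** Consider any terminating method that returns a sound rational lower bound on $V(\Theta)$ for one of these classes. Its bound is at most $\varepsilon$ on some system whose true value is at least $1-\varepsilon$, since it would otherwise contradict Thm. 2(b). This applies whichever simulation relation the method uses.

## V. CASE STUDIES

### A. A fine net can fail

Let $\Theta=[-1,1]^2$. The controller visits a station for $\theta_1$ and then calls heads or tails. It wins if its call appears in two tosses of a coin with heads probability $q=\frac12+\frac{\theta_2}4$. Assumptions (A1)–(A3) hold.

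A fair call wins with probability $1-\frac12(q^2+(1-q)^2)\ge\frac{11}{16}$. No controller does better on both parameters $(0,\pm1)$, so $V(\Theta)=\frac{11}{16}$.

Now let $S$ be any finite set whose points have distinct first coordinates. The station identifies the point, so $V(S)\ge\frac34$. This holds for arbitrarily fine nets, and almost surely for uniform random samples. Thm. 1(a) therefore depends on the arithmetic structure of the grid and not only on its mesh.

### B. The rates

A single toss with success probability $\theta\in[\frac13,\frac23]$ has $V(\Theta_N)-V(\Theta)\ge1/(3N)$ whenever $3\nmid N$. So the rate in Thm. 1(a) cannot be improved.

For the horizon, let $\Theta=[-1,1]\times[0,1]$. The controller may repeatedly observe a random sign with mean $\theta_1/2$, and then chooses $b\in\{0,1\}$. It wins if two fresh independent signs, with means $\theta_1/2$ and $(\theta_2+b-1)/2$, agree. This has probability
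$$\tfrac12+\tfrac18\theta_1(\theta_2+b-1).$$
Choosing $b=1$ exactly when a long empirical mean is positive shows that $V(\Theta)=\frac12$.

Compare the parameters $(T^{-1/2},0)$ and $(-T^{-1/2},1)$. At each of them, one choice gives $\frac12$ and the other loses $1/(8\sqrt T)$, and the good choices are opposite. The laws of $T$ observations have relative entropy at most $3/4$, so their distance is below $0.62$. One of the two error probabilities therefore exceeds $0.19$, and
$$V(\Theta)-V_T(\Theta)\ge\frac1{50\sqrt T}.$$
Thus Thm. 1(b) is sharp up to the logarithmic factor.

### C. A system with additive Gaussian noise

The negative results also reach the additive-noise model class of [1].

**Corollary 1:** *The failure of finite abstractions and the undecidability in Thm. 2 also hold for scLTL specifications on the systems*
$$x_{k+1}=\begin{bmatrix}u_k\\ \varphi(\theta)^\top u_k+w_k\end{bmatrix},\qquad w_k\sim\mathcal N(0,1).$$
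*Here $u_k$ ranges over the standard basis vectors, $\Theta$ is the unit cube, and $\varphi$ is a rational polynomial of degree at most three.*

*Proof.* Start from the variant without (A2), and use one input for each coin and each choice. The entry of $\varphi$ is $o_m(\theta)$ for a station coin and zero for a choice. For the coin that checks guess $b$ in round $l$, it is $M(2\beta_l^b-1)$, where the integer $M$ satisfies $\mathbb P(w_k>M)\le\eta$. A toss shows heads if the last state coordinate is positive.

The specification requires that the inputs follow the game and that all rounds are passed. It is an scLTL formula, because the game is a finite sequence of stages and each station reads "toss until leaving". Any deviation from the game violates it.

The proof of Prop. 3(a) is unchanged, since it allowed exact station vectors. For Prop. 3(b), restrict to controllers that follow the game and observe only heads or tails. They face a finite MDP that is continuous in $\theta$, and each $o_m$ is a continuous function of its heads probability. The same proof applies, and so does the proof of Thm. 2. ∎

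## VI. CONCLUSIONS & FUTURE WORK

For finite-state systems with affine dependence on a polytope of parameters and a fixed transition graph, parameter grids are complete abstractions. Near-optimal learning controllers can then be computed. Removing any one of these assumptions can make every finite set of models misleading and the value inapproximable.

The constant in Thm. 1 can be very large, and we make no claim of efficiency. The theorem also does not bound the error of discretizing a continuous state space. It remains open how few parameters suffice for Thm. 2, and which continuous-state systems admit a refinement like that of Prop. 1.
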